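\documentclass[envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amsfonts,amssymb}

\def\R{\mathbb R}
\def\N{\mathbb N}
\def\K{\mathbb K}
\def\ve{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\ri{\mbox{\rm ri}\,}
\def\epi{\mbox{\rm epi}\,}
\def\dom{\mbox{\rm dom}\,}

\begin{document}

\title{A Morse Theorem for Differences of Convex Functions over Nearly Convex Constraint Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Morse Theorem for Differences of Convex Functions}
\institute{}
\maketitle

\begin{abstract}
We study the minimization of a nearly convex function minus a convex function over a nearly convex set, through the closed problem associated with it. No smoothness, definability or stratification is assumed. For almost every linear perturbation, the critical groups are computed at every critical point. They are the cohomology groups of a pair of sets formed from the two subdifferentials, shifted by an integer that plays the role of the Morse index. In particular, if the subtracted function is differentiable, every critical point has the critical groups of a nondegenerate quadratic form, although the data may have no second derivative at any of these points. Morse inequalities and a bound for the number of local non-global solutions follow. Examples show the limits of the result.
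\end{abstract}

\section{Introduction}\label{sect1}

\textit{Nearly convex sets} entered analysis through monotone operators~\cite{Minty}. For instance, the range of the subdifferential of a closed proper convex function on $\R^n$ lies between a convex set and its closure~\cite[Section~23]{r}. A calculus for such sets, and for functions having such epigraphs, has been developed by Bauschke et al.~\cite{bmw}, Moffat et al.~\cite{mmw}, and Nam et al.~\cite{nty}.

Thieu and Yen~\cite{ty} study a nearly convex optimization problem by closing its objective function and its constraint set. They ask about the shape of the solution set and about the local solutions, and they prove that local solutions are global under a regularity condition. This property is lost once a convex function is subtracted from the objective. The closed problem is then a DC (difference of convex functions) program~\cite{pl}, which may have many local solutions and saddle points. Morse theory relates these points to one another, provided that they are nondegenerate.

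For a $C^2$ function, Sard's theorem shows that almost every linear perturbation has only nondegenerate critical points. Generic nondegeneracy has also been established for smooth nonlinear programs by Spingarn and Rockafellar~\cite{sr}, for convex and lower-$C^2$ functions by Drusvyatskiy and Lewis~\cite{dl}, and for semialgebraic problems by Drusvyatskiy et al.~\cite{dil}. On Whitney stratified spaces, Goresky and MacPherson~\cite{gm} split the Morse data into a tangential factor and a normal factor. A general DC function has no such stratification. Alexandrov's theorem on second derivatives does not help either, because the critical points of almost all perturbations may lie in its exceptional set.

The closest results on general DC functions come from convex geometry. Building on Ewald et al.~\cite{elr} and on Pavlica and Zaj\'{\i}\v{c}ek~\cite{pz}, Fu et al.~\cite{fpr} bounded the $n$-dimensional size of the graph of $\partial f-\partial g$ for finite convex functions $f$ and $g$. Their bound implies that the critical points of almost every linear perturbation of $f-g$ are isolated. Pokorn\'y and Rataj~\cite{pr} showed that this graph carries an integral current. These results do not determine the topological type of the critical points.

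The present paper determines that type at the level of cohomology. Let $f$ be closed, proper and convex, and let $g$ be finite and convex. Theorem~\ref{main} states that, for almost every $v$, each critical point $x$ of $F_v=f-g-\la v,\cdot\ra$ has critical groups
$$C^q(F_v,x)\cong H^{q-k}\big(v+\partial g(x),\,(v+\partial g(x))\setminus\partial f(x)\big)$$
for some integer $k\geq0$. So, apart from first-order data at $x$, the groups depend on a single index. If $g$ is differentiable at $x$, they are the groups of a nondegenerate quadratic form. As far as we know, this is new even when both $f$ and $g$ are of class $C^1$.

The proof uses the Monge--Amp\`ere measure of a convex function $h$ controlling a DC function $u$. We rescale near typical points of this measure, by linear maps that may be very anisotropic, and obtain limits defined on the whole space. In the limit, we follow the family $u+th$ as $t$ decreases. At the last value of $t$ for which this function is convex, the range of its subdifferential has no interior. Being nearly convex, the range lies in a hyperplane. This removes one variable and makes an induction possible. The proof also relies on the stability of critical groups, which Guerra and Tione~\cite{gt} have used to study the Hessian index of $C^{1,1}$ functions.

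Sect.~\ref{sect2} states the problem and collects the topological tools. The rescaling argument occupies Sect.~\ref{sect3}. The main theorem and its consequences for local solutions are proved in Sect.~\ref{sect4}, and Sect.~\ref{sect5} contains final comments.

We write $B(x,r)$ and $\bar B(x,r)$ for open and closed balls, $|E|$ for the Lebesgue outer measure of $E$, and $\delta_E$ and $\sigma_E$ for its indicator and support functions. The space $\R^0$ is a point of measure one. The conjugate of $h$ is $h^*$. For $y\in\R^n$, we abbreviate $F-\la y,\cdot\ra$ to $F-y$. The symbol $H^*$ denotes singular cohomology with coefficients in a fixed field $\K$, and $\K[k]$ is the graded space equal to $\K$ in degree $k$ and to zero otherwise. Constants $C_n$ depend only on $n$. The convergence theorems for convex functions and their subdifferentials in~\cite[Theorems~10.8, 10.9 and~24.5]{r} are used without further mention.

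\section{On Critical Points and Critical Groups}\label{sect2}

\subsection{The problem and its associated problem}

A set is \textit{nearly convex} if it lies between a convex set and the closure of that set. A function is nearly convex if its epigraph is. Let $\varphi$ be a proper nearly convex function on $\R^n$, $D\subset\R^n$ a nearly convex set, and $g\colon\R^n\to\R$ a convex function. For $v\in\R^n$, consider the problem
\begin{equation}\label{P}
\min\{\varphi(x)-g(x)-\la v,x\ra\mid x\in D\}
\end{equation}
under the regularity condition of~\cite{ty},
\begin{equation}\label{reg}
(\ri D)\cap\ri(\dom\varphi)\neq\emptyset.
\end{equation}
The lower semicontinuous hull $\bar\varphi$ is proper and convex~\cite[Lemma~3.2]{ty}. By~\eqref{reg} and~\cite[Proposition~3.7]{nty}, the relative interiors of $\epi\varphi$ and $D\times\R$ meet. So the closure of the intersection of these sets is the intersection of their closures~\cite[Corollary~4.8]{mmw}. Thus $f:=\bar\varphi+\delta_{\bar D}$ is the lower semicontinuous hull of $\varphi+\delta_D$. The \textit{associated problem} is to minimize
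$$F_v=f-g-\la v,\cdot\ra$$
over $\R^n$. Every proper lower semicontinuous convex function $f$ arises in this way.

\begin{definition}{\rm A point $x$ is a \textit{critical point} of $F_v$ if $v\in\partial f(x)-\partial g(x)$.}
\end{definition}

This is the usual notion in DC programming. It depends on the decomposition, while the next notion does not.

\begin{definition}{\rm Let $F$ be lower semicontinuous and $c=F(x)\in\R$. The \textit{critical groups} of $F$ at $x$ are
$$C^q(F,x)=\varinjlim H^q\big(U\cap\{F<b\},\,U\cap\{F<c\}\big),$$
where the open neighborhood $U$ shrinks to $x$ and $b\downarrow c$.}
\end{definition}

For continuous $F$, this is the limit of $H^q(U,U\cap\{F<c\})$, as in~\cite{ks}. In that case, $C^0(F,x)\neq0$ if and only if $x$ is a local minimizer, and then $C^*(F,x)\cong\K[0]$. The groups are unchanged by local homeomorphisms of the variable and by increasing affine changes of $F$. A nondegenerate critical point of index $k$ of a smooth function has the groups $\K[k]$.

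\smallskip
\textbf{Question 1.} \textit{Which critical groups can $F_v$ have for almost every $v$?}
\smallskip

Three examples indicate what an answer must take into account.

\begin{example}\label{ex1}{\rm Let $n=1$, $g=0$, and let $f'$ be an increasing homeomorphism of $\R$ whose derivative vanishes almost everywhere. Then $f'$ maps the set where it has a finite derivative onto a null set. So, for almost every $v$, the function $f$ has no second derivative at the critical point of $F_v$.}
\end{example}

\begin{example}\label{ex2}{\rm Let $Q\subset\R^2$ be an equilateral triangle centered at $0$, $g=\sigma_Q$, and $f=\sigma_{-Q}$. For every small $v$, the set $\{F_v<0\}$ consists of three sectors. Hence $C^1(F_v,0)\cong\K^2$, and small linear perturbations do not remove this degenerate saddle.}
\end{example}

\begin{example}\label{ex3}{\rm Let $F\in C^1(\R)$ be such that $F'$ coincides on $[0,1]$ with the first coordinate of a Peano curve filling $[0,1]^2$. For every $v\in[0,1]$, the equation $F'(x)=v$ has uncountably many solutions. So differentiability cannot replace the DC structure.}
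\end{example}

\subsection{Stability of critical groups}

The lemmas of this subsection are versions of standard facts in critical point theory (see~\cite{chang,corv}). We prove them in the form needed below.

A \textit{finite DC function} is a function $F=f-g$ together with a decomposition into convex functions $f,g\colon\R^n\to\R$. We write $F_j\to F$ if both components converge pointwise. Near a noncritical point $x$, the function $F$ decreases strictly in a fixed direction. So it becomes a coordinate function after a local homeomorphism, and $C^*(F,x)=0$.

A \textit{descent field} of $F$ on an open set $B$ is a bounded Lipschitz vector field $X$ on $\R^n$ that vanishes outside $B$ and at the critical points, and satisfies
\begin{equation}\label{descent}
\la y,X(\xi)\ra<0\quad\mbox{for all } y\in\partial f(\xi)-\partial g(\xi)
\end{equation}
at the other points $\xi\in B$. One obtains such a field as a rapidly convergent sum of constant descent directions multiplied by bump functions. The function $F$ decreases strictly along nonconstant orbits. An orbit crossing a compact annulus of noncritical points of $B$ loses at least a fixed positive amount of $F$. Orbits and invariance always refer to forward time.

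\begin{lemma}\label{block}
Let $V_0\subset V\subset B$ be open sets invariant under a descent field of $F$ on $B$, and let the closure of $V\setminus V_0$ be a compact subset of $B$. Suppose that the critical points in this closure are isolated critical points $x_1,\dots,x_l\in V$, $l\geq0$, all with the value $c$, and that $F<c$ on $V_0$. Then the restriction maps
$$H^*(V,V_0)\longleftarrow H^*(V,V\cap\{F<c\})\longrightarrow\bigoplus_{i=1}^l C^*(F,x_i)$$
are isomorphisms.
\end{lemma}
\begin{proof}
Suppose that $O\subset O'$ are open invariant sets and every orbit in $O'$ enters $O$. The flow carries each compact subset of $O'$ into $O$ in finite time, so $H^*(O',O)=0$.

Put $V_1=V\cap\{F<c\}$. An orbit in $V$ that never enters $V_0$ has only critical points as limit points. Hence every orbit in $V_1$ enters $V_0$, which gives the first isomorphism. Also, every orbit in $V$ enters $U\cup V_1$, for any open neighborhood $U\subset V$ of $\{x_1,\dots,x_l\}$. If $U\cup V_1$ is invariant, excision gives
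$$H^*(V,V_1)\cong H^*(U\cup V_1,V_1)\cong H^*(U,U\cap\{F<c\}).$$
There are arbitrarily small such sets $U$. Indeed, given a small $r$, choose $\rho$ so that orbits starting in $B(x_i,\rho)$ enter $V_1$ before they can leave $B(x_i,r)$. Then intersect the union of these orbits with $\bigcup_iB(x_i,r)$. $\hfill\Box$
\end{proof}

We say that $C^*(F,x)$ \textit{extends to} an open set $U\ni x$ if the map
$$H^*(U,U\cap\{F<F(x)\})\to C^*(F,x)$$
is onto. It then extends to every smaller open neighborhood of $x$.

\begin{lemma}\label{stab}
Let $F_j\to F$, and let $x$ be an isolated critical point of $F$.
\begin{enumerate}
\item[{\rm (a)}] If $C^*(F,x)\neq0$, each neighborhood of $x$ contains a critical point of $F_j$ for all large $j$.
\item[{\rm (b)}] Suppose that $x_j\to x$ and that $x_j$ is the only critical point of $F_j$ in a fixed neighborhood of $x$. Then there is an open set $V\ni x$ such that, for all large $j$, $C^*(F_j,x_j)$ is isomorphic to $C^*(F,x)$ and extends to $V$.
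\item[{\rm (c)}] In the situation of {\rm (b)}, suppose that $C^*(F_j,x_j)$ extends to a bounded open set $U\ni x$ for all large $j$. If $C^q(F,x)\neq0$, then $H^q(U,U\cap\{F<a\})\neq0$ for all $a<F(x)$ close enough to $F(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $c=F(x)$. Take a ball $B=B(x,r)$ whose closure lies in the given neighborhoods and contains no other critical point of $F$. Let $X=\beta X^0$, where $X^0$ is a descent field of $F$ on $\R^n$ and $\beta$ is smooth, positive on $B$, and zero elsewhere. Choose $\eta>0$ so that $F$ drops by more than $2\eta$ along every orbit going from $B(x,r/4)$ to the complement of $B(x,r/2)$.

Fix any $a\in(c-\eta,c)$, and then $\rho<r/8$ such that $|F-c|<c-a$ on $\bar B(x,2\rho)$. Let $V_0=B\cap\{F<a\}$, and let $V$ be the union of $V_0$ and all orbits starting in $B(x,2\rho)$. These sets are open and invariant, and $V\setminus V_0\subset B(x,r/2)$. By Lemma~\ref{block},
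\begin{equation}\label{pair}
H^*(V,V_0)\cong C^*(F,x),\qquad\mbox{and}\qquad F<c+(c-a)\ \mbox{ on } V.
\end{equation}

For large $j$, the field $X^0$ satisfies~\eqref{descent} for $F_j$ on the compact set $\bar B\setminus B(x,\rho)$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $B(x,\rho)$ and with compact support in $B(x,2\rho)$. If $X^j$ is a descent field of $F_j$ on $B$, so is $(1-\chi)X+\chi X^j$. The latter field differs from $X$ only on a compact subset of $B(x,2\rho)\subset V\setminus V_0$. Therefore it leaves both $V$ and $V_0$ invariant.

If $F_j$ has no critical point in $B$, Lemma~\ref{block} gives $H^*(V,V_0)=0$. This proves~(a). In case~(b), put $c_j=F_j(x_j)$. For large $j$ we have $F_j<c_j$ on $V_0$, so Lemma~\ref{block} and~\eqref{pair} give the assertion. In case~(c), Lemma~\ref{block} shows that
$$H^q(U,U\cap\{F_j<c_j\})\to H^q(V,V_0)$$
is onto. For large $j$ we have $V_0\subset U\cap\{F<a\}\subset\{F_j<c_j\}$, so this map factors through $H^q(U,U\cap\{F<a\})$. $\hfill\Box$
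\end{proof}

\subsection{Computation of critical groups}

\begin{lemma}\label{kunneth}
Let $x_i$ be an isolated critical point of a finite DC function $F_i$, $i=1,2$, and let $F(\xi_1,\xi_2)=F_1(\xi_1)+F_2(\xi_2)$. If $C^*(F_1,x_1)\cong\K[k]$, then $C^q(F,(x_1,x_2))\cong C^{q-k}(F_2,x_2)$ for all $q$.
\end{lemma}
\begin{proof}
Take pairs $(V^i,V^i_0)$ as in~\eqref{pair}, with the same value of $c-a$. Lemma~\ref{block} applies to the product field and the pair $\big(V^1\times V^2,(V^1_0\times V^2)\cup(V^1\times V^2_0)\big)$. The K\"unneth formula completes the proof. $\hfill\Box$
\end{proof}

The next two proofs use the following fact. Let $W$ be open in $Y\times C$, where $Y$ is a metric space and $C\subset\R^n$ is convex. If all fibers of $W$ over $Y$ are nonempty and convex, then the projection $W\to Y$ is a homotopy equivalence. Indeed, a partition of unity gives a continuous section, and the fibers can be contracted to it.

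\begin{lemma}\label{susp}
Let $F\colon\R\times\R^m\to\R$ be continuous and concave in its first variable, with $F(s,\xi)\to-\infty$ as $|s|\to\infty$, locally uniformly in $\xi$. Put $\tilde F(\xi)=\max_sF(s,\xi)$. Let $I$ be a bounded open interval and $U\subset\R^m$ an open set. Suppose that, for each $\xi\in U$, the function $F(\cdot,\xi)$ has all its maximizers in $I$ and is smaller than $a$ at the endpoints of $I$. Then
\begin{equation}\label{suspeq}
H^q\big(I\times U,(I\times U)\cap\{F<a\}\big)\cong H^{q-1}\big(U,U\cap\{\tilde F<a\}\big).
\end{equation}
If $s$ is the only maximizer of $F(\cdot,\xi)$, then $C^q(F,(s,\xi))\cong C^{q-1}(\tilde F,\xi)$.
\end{lemma}
\begin{proof}
Put $W=I\times U$. Let $W_-$ (resp., $W_+$) consist of the points $(s,\xi)\in W$ with $F(s',\xi)<a$ for all $s'\leq s$ (resp., all $s'\geq s$). These sets are open and their fibers over $U$ are nonempty intervals. So $H^*(W,W_\pm)=0$. By concavity,
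$$W_-\cup W_+=W\cap\{F<a\},\qquad W_-\cap W_+=I\times(U\cap\{\tilde F<a\}).$$
The relative Mayer--Vietoris sequence gives~\eqref{suspeq}, compatibly with shrinking $I$ and $U$. If the maximizer is unique and $a=\tilde F(\xi)$, the admissible sets $I\times U$ form a neighborhood basis of $(s,\xi)$. $\hfill\Box$
\end{proof}

\begin{lemma}\label{homog}
For nonempty compact convex sets $P,Q\subset\R^n$, one has
$$C^*(\sigma_P-\sigma_Q,0)\cong H^*(\R^n,\{\sigma_P<\sigma_Q\})\cong H^*(Q,Q\setminus P).$$
\end{lemma}
\begin{proof}
The first isomorphism follows from homogeneity. The set
$$\{(\xi,y)\in\R^n\times Q\mid\sigma_P(\xi)<\la y,\xi\ra\}$$
is relatively open and projects with convex fibers onto both $\{\sigma_P<\sigma_Q\}$ and $Q\setminus P$. So these two sets are homotopy equivalent, while $\R^n$ and $Q$ are contractible. $\hfill\Box$
\end{proof}

Constraints can be removed by an exact penalty. For a proper lower semicontinuous convex function $f$ and $L>0$, put $\kappa=L\|\cdot\|+\|\cdot\|^2$ and
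$$f^L(\xi)=\min_{\xi'}\{f(\xi')+\kappa(\xi-\xi')\},\qquad F_v^L=f^L-g-v.$$
The function $f^L$ is finite and convex, and $f^L\leq f$.

\begin{lemma}\label{penalty}
Suppose that $v+\partial g(x)\subset B(0,L)$. Then $x$ is critical for $F_v$ if and only if it is critical for $F^L_v$. In that case, $f^L(x)=f(x)$, $\partial f^L(x)=\partial f(x)\cap\bar B(0,L)$, and $C^*(F_v,x)\cong C^*(F_v^L,x)$.
\end{lemma}
\begin{proof}
The minimizer $J(\xi)$ in the definition of $f^L(\xi)$ is unique and depends continuously on $\xi$. Moreover, $\partial f^L(\xi)=\partial f(J(\xi))\cap\partial\kappa(\xi-J(\xi))$. If either $\partial f(x)$ or $\partial f^L(x)$ meets $B(0,L)$, then $J(x)=x$. This gives all assertions except the last one.

Put $\xi_s=\xi+s(J(\xi)-\xi)$ for $s\in[0,1]$, and $\ell=L\|J(\xi)-\xi\|$. By convexity and the definition of $J$,
$$f(\xi_s)\leq f(\xi)-s\ell,\qquad f^L(\xi_s)\leq f^L(\xi)-s\ell,\qquad f(\xi_1)\leq f^L(\xi)-\ell.$$
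Near $x$, the function $g+\la v,\cdot\ra$ is $L$-Lipschitz. So the homotopy $\xi_s$ fixes $x$ and locally preserves the sublevel sets of both $F_v$ and $F_v^L$. At $s=1$, it maps each sublevel set of $F^L_v$ into the corresponding one of $F_v$. Hence $J$ and the inclusion induce mutually inverse maps of the critical groups. $\hfill\Box$
\end{proof}

\section{Differences of Convex Functions at Small Scales}\label{sect3}

\subsection{The Monge--Amp\`ere measure and some auxiliary facts}

In this section, $h\colon\R^n\to\R$ is convex and $\Omega:={\rm int}(\dom h^*)\neq\emptyset$. The \textit{Monge--Amp\`ere measure} $\mu(E)=|\partial h(E)|$ is a Radon measure, and it depends weakly continuously on $h$ (see~\cite[Chapter~1]{gut}). Put
$$\Delta(x,z)=h(x)+h^*(z)-\la x,z\ra\geq0,\qquad S(x,\ve)=\{z\mid\Delta(x,z)\leq\ve\}.$$
The function $h^*$ is continuous on $\Omega$ and along segments in its domain. Therefore
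\begin{equation}\label{dense}
\inf_{z\in\Omega'}\Delta(x,z)=0\quad\mbox{for every $x$ and every dense set }\Omega'\subset\Omega.
\end{equation}
In particular, for $\ve>0$ the compact convex set $S(x,\ve)$ has interior points.

We write $u\prec h$ if $h+u$ and $h-u$ are convex. If, in addition, $z\pm p\in\partial(h\pm u)(x)$ for both signs, then $z\in\partial h(x)$ and
\begin{equation}\label{control}
|u(\xi)-u(x)-\la p,\xi-x\ra|\leq\Delta(\xi,z)\quad\mbox{for all }\xi.
\end{equation}
Such a function $u$ is differentiable wherever $h$ is, and the gradients are continuous relative to that set. For $t\in\R$, we put $u_t=u+th$ and use the decomposition
$$u_t=\big(u_t+(1+|t|)h\big)-(1+|t|)h.$$

For a fixed $\ve>0$, define $M_x=S(x,\ve)-S(x,\ve)$ and the norm $\|e\|_x=\sigma_{M_x}(e)/\ve$. Let $z_0\in\partial h(x)$. By convexity, $S(x,\Lambda\ve)-z_0\subset\Lambda(S(x,\ve)-z_0)$ for $\Lambda\geq1$. Hence, for $\theta=\|x'-x\|_x$ and $z\in\dom h^*$,
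$$|\la x'-x,z-z_0\ra|\leq\theta\max\{\ve,\Delta(x,z)\}.$$
We also have the identity
$$\Delta(x',z)=\Delta(x,z)+\Delta(x',z_0)-\la x'-x,z-z_0\ra.$$
Taking $z\in\partial h(x')$ gives the first of the following assertions, and the identity then gives the second:
\begin{align}
&\Delta(x',z_0)\leq\theta\ve&&\mbox{if }\theta\leq1,\label{near1}\\
&S(x',\ve)\subset S(x,2\ve)\ \mbox{ and }\ S(x,\ve)\subset S(x',2\ve)&&\mbox{if }\theta\leq1/4.\label{near2}
\end{align}

The next lemma is a variant of the cap coverings of~\cite{bl,elr}.

\begin{lemma}\label{cover}
Let $K\subset\R^n$ be compact. For every $\ve>0$ there are finitely many points $x_i\in K$ such that each $x\in K$ satisfies $\|x-x_i\|_{x_i}\leq1/4$ for some $i$, and the sets $S_i=S(x_i,2\ve)$ satisfy
$$\limsup_{\ve\downarrow0}\sum_i|S_i|\leq C_n\mu(K),\qquad\lim_{\ve\downarrow0}\sum_i|S_i\setminus\partial h(K)|=0.$$
\end{lemma}
\begin{proof}
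Choose points successively with $\|x_i-x_l\|_{x_l}>1/4$ for all $l<i$. By~\eqref{near2} and compactness, the norms $\|\cdot\|_x$, $x\in K$, are uniformly equivalent for the given $\ve$. So the process stops.

For $\delta>0$, put $S_i^\delta=\{z\mid z+\delta M_{x_i}\subset S_i\}$. We claim that these sets overlap at most $N(n,\delta)$ times. Let $z\in S_i^\delta\cap S_l^\delta$, $x_z\in\partial h^*(z)$, and $w\in\delta M_{x_i}$. Then
$$\la x_z-x_i,w\ra\leq\Delta(x_i,z+w)-\Delta(x_i,z)\leq2\ve,$$
so $\|x_z-x_i\|_{x_i}\leq2/\delta$. The second difference $\Delta(x,z+w)+\Delta(x,z-w)-2\Delta(x,z)$ does not depend on $x$ and is at most $4\ve$ for $x=x_i$. Thus $z\pm w\in S(x_l,8\ve)$, and $\delta M_{x_i}\subset4M_{x_l}$. Consequently, in any one of the norms concerned, the points $x_l$ with $z\in S_l^\delta$ lie in a ball of radius $8/\delta^2$ and are $\delta/16$-separated. A volume comparison proves the claim.

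A convex body $S$ with centroid $0$ satisfies $S-S\subset(n+1)S$. Hence $|S_i\setminus S_i^\delta|\leq C_n\delta|S_i|$. All sets $S_i$ lie in the compact set $Z_\ve=\bigcup_{x\in K}S(x,2\ve)$, which decreases to $\partial h(K)$ as $\ve\downarrow0$. A small $\delta$ depending only on $n$ gives $\sum_i|S_i|\leq C_n|Z_\ve|$, and the first assertion follows. For every $\delta$, we then get
$$\sum_i|S_i\setminus\partial h(K)|\leq C_n\delta|Z_\ve|+N(n,\delta)\,|Z_\ve\setminus\partial h(K)|.$$
This yields the second assertion. $\hfill\Box$
\end{proof}

The last assertion of the following lemma also follows from~\cite{fpr}.

\begin{lemma}\label{ac}
Let $f,g$ be finite convex functions with $f,g\prec Lh$, and let $\Gamma=\partial f-\partial g$. Then $|\Gamma(E)|\leq C_nL^n\mu(E)$ for every Borel set $E$. For any finite DC function $F$ and almost every $y$, each bounded set contains only finitely many critical points of $F-y$.
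\end{lemma}
\begin{proof}
We may assume that $L=1$. Let $E$ be compact and apply Lemma~\ref{cover}. Choose $p_i\in\partial f(x_i)$ and $z_i\in p_i+\partial(h-f)(x_i)\subset\partial h(x_i)$. Let $p\in\partial f(x)$, and suppose that $\|x-x_i\|_{x_i}$ and $\|e\|_{x_i}$ are at most $1/4$. By convexity and~\eqref{near1},
$$\la p-p_i,e\ra\leq f(x+e)-f(x_i)-\la p_i,x+e-x_i\ra\leq\Delta(x+e,z_i)\leq\ve/2.$$
So $p\in p_i+2M_{x_i}$. The same argument applies to $g$. Hence $\Gamma(E)$ is covered by translates of the sets $4M_{x_i}$, and $|M_{x_i}|\leq(n+1)^n|S_i|$. This proves the estimate for compact sets. It extends to open sets by exhaustion, and to Borel sets by outer regularity.

For the last assertion, take $h=f+g+\|\cdot\|^2$ and fix a ball. Let $N_l(y)$ count the closed dyadic cubes $E$ of side $2^{-l}$ that meet the ball and satisfy $y\in\Gamma(E)$. The integrals of $N_l$ are bounded, so $\liminf_lN_l(y)<\infty$ almost everywhere by Fatou's lemma. This lower limit bounds the number of critical points of $F-y$ in the ball. $\hfill\Box$
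\end{proof}

The reverse estimate can fail for a single function. The next lemma says that it cannot fail completely for many members of the family $u_t$. Polynomial identities for determinants play a similar role in~\cite{pr}.

\begin{lemma}\label{poly}
Let $u\prec h$, let $h-\frac12\|\cdot\|^2$ be convex, and let $h$ be differentiable at every point of a compact set $K$. If $|\nabla u_t(K)|=0$ for $n+1$ distinct values of $t$, then $\mu(K)=0$.
\end{lemma}
\begin{proof}
Let $h^l,u^l$ be mollifications of $h,u$ with the same kernels, so that $u^l\prec h^l$. Fix one of the given values of $t$ and put $a=1+|t|$, $M=\nabla^2h^l$, and $A=\nabla^2u^l_t$. Then $M\geq I$ and $A=M^{1/2}A'M^{1/2}$ with $\|A'\|\leq a$. Hence
$$|\det A|\leq a^n\det M,\qquad\|{\rm cof}\,A\|\leq a^{n-1}\det M.$$

Let $\chi\in C_c^\infty(\R^n)$ take values in $[0,1]$ and equal $1$ on $K$. By the area formula, the image of the signed measure $\chi\det A\,dx$ under $\nabla u^l_t$ has a density $\theta_l$. The rows of ${\rm cof}\,A$ are divergence free. So, for $\psi\in C_c^\infty(\R^n)$,
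$$\int\theta_l\nabla\psi\,dy=-\int\psi(\nabla u^l_t)\,({\rm cof}\,A)\nabla\chi\,dx.$$
Thus the functions $\theta_l$ are bounded in $BV$ and supported in a fixed ball. Therefore they are equi-integrable.

Let $Y$ be an open neighborhood of $\nabla u_t(K)$. There is an open set $O\supset K$ with $\nabla u_t^l(O)\subset Y$ for all large $l$. By the weak continuity of Monge--Amp\`ere measures,
$$\limsup_l\int_{\R^n\setminus Y}|\theta_l|\leq a^n\mu({\rm supp}\,\chi\setminus K).$$
Since $|Y|$ can be arbitrarily small, the polynomials $P_l(t)=\int\chi\det\nabla^2u^l_t\,dx$ satisfy
$$\limsup_l|P_l(t)|\leq(1+|t|)^n\mu({\rm supp}\,\chi\setminus K)$$
at the $n+1$ given values. They have degree at most $n$, and their coefficients of $t^n$ tend to $\int\chi\,d\mu\geq\mu(K)$. Interpolation gives $\mu(K)\leq C\mu({\rm supp}\,\chi\setminus K)$, with $C$ independent of $\chi$. It remains to shrink the support of $\chi$ to $K$. $\hfill\Box$
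\end{proof}

\subsection{Rescaling}

Given points $x_j$, invertible matrices $A_j$, and numbers $\ve_j>0$, the \textit{rescalings} of a function $\psi$ differentiable at the points $x_j$, and of a set $K$, are
\begin{equation}\label{resc}
\psi_j(\xi)=\frac{\psi(x_j+A_j\xi)-\psi(x_j)-\la\nabla\psi(x_j),A_j\xi\ra}{\ve_j},\qquad K_j=A_j^{-1}(K-x_j).
\end{equation}
Let $\mu_j$ be the Monge--Amp\`ere measure of $h_j$. If $\psi\prec h$, then $\psi_j\prec h_j$ and $|\psi_j|\leq h_j$. So, if the sequence $h_j$ is locally bounded, $\psi_j$ has a locally uniformly convergent subsequence.

\begin{lemma}\label{blow}
Let $h-\frac12\|\cdot\|^2$ be convex, and let $h$ be differentiable at every point of a compact set $K$ with $\mu(K)>0$. There are $x_j\in K$, $A_j\to0$ and $\ve_j\to0$ such that the sequence $h_j$ is locally bounded on $\R^n$, $h_j\geq\|\cdot\|-1$, and
\begin{equation}\label{fill}
\mu_j\big(B(0,R)\setminus K_j\big)\to0\quad\mbox{for every }R>0.
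\end{equation}
\end{lemma}
\begin{proof}
Put $Z=\nabla h(K)$. As $h$ is strictly convex, its subdifferentials at different points are disjoint.

\smallskip
{\sc Claim.} \textit{For each $R\in\N$ there is $\Lambda=\Lambda_R\geq1$ with the following property. Given $\eta>0$, for all small $\ve$ and all $z=\nabla h(x)\in Z$ outside a set of measure at most $2^{-R-1}|Z|$, there is a convex body $S$ such that}
\begin{equation}\label{goodS}
S(x,\Lambda\ve)\subset S,\qquad z+\frac R\Lambda(S-S)\subset S(x,\ve),\qquad|S\setminus Z|\leq\eta|S|.
\end{equation}

Apply Lemma~\ref{cover} with $\Lambda\ve$ in place of $\ve$. By~\eqref{near2}, each $x\in K$ satisfies the first inclusion with some $S=S_i$. For this $i$, use John's theorem to choose affine coordinates in which $\bar B(0,1)\subset S_i\subset\bar B(0,n)$. The convex function $\psi=\Delta(x_i,\cdot)/(\Lambda\ve)$ takes values in $[0,2]$ on $S_i$. Put $s=2n^2R/\Lambda$ and $\delta=R/\sqrt\Lambda$, with $\Lambda$ so large that $2s\leq\delta<1$. Let $S_i'$ consist of the points of $S_i$ at distance at least $\delta$ from its boundary.

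On the $s$-neighborhood of $S_i'$, the function $\psi$ is $4/\delta$-Lipschitz. Integration along lines gives, for each coordinate vector $e$,
$$\int_{S_i'}\big(\psi(z+se)+\psi(z-se)-2\psi(z)\big)\,dz\leq C_ns^2/\delta.$$
The integrand is nonnegative. So, outside a subset of $S_i$ of relative measure at most $C_n(\delta+\Lambda s^2/\delta)\leq C_n'R/\sqrt\Lambda$, all $n$ of these second differences are at most $1/\Lambda$.

At such a point $z=\nabla h(x)$, we get $\Delta(x,z\pm se)\leq\ve$, because $\Delta(x,z)=0$ and $\Delta\geq0$. By convexity, $S(x,\ve)$ contains $\bar B(z,s/n)$. This gives the second inclusion in~\eqref{goodS}. By Lemma~\ref{cover}, we can fix $\Lambda$ so that the discarded points have total measure at most $2^{-R-2}|Z|$ for small $\ve$. By the same lemma, the sets $S_i$ with $|S_i\setminus Z|>\eta|S_i|$ have total measure tending to zero. The claim is proved.

\smallskip
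For each $j$, we can now choose $\ve_j<1/j$ and $x_j\in K$ such that~\eqref{goodS} holds with $\eta=1/j$ for all $R=1,\dots,j$. Put $z_j=\nabla h(x_j)$. Under~\eqref{resc}, slopes are transformed by $z\mapsto A_j^T(z-z_j)/\ve_j$, and $S(x_j,\Lambda\ve_j)$ becomes $\{h_j^*\leq\Lambda\}$. By John's theorem, $A_j$ can be chosen so that
$$\bar B(0,1)\subset\{\zeta\mid h_j^*(\zeta)\leq1,\ h_j^*(-\zeta)\leq1\}\subset\bar B(0,n).$$
The first inclusion gives $h_j\geq\|\cdot\|-1$.

Fix $R\leq j$. The second inclusion and~\eqref{goodS} show that the transformed set $S$, which contains $\{h_j^*\leq\Lambda\}$, lies in $\bar B(0,n\Lambda/R)$. Since $h_j^*(0)=0$, convexity gives
$$\|\zeta\|\leq\frac nR\max\{\Lambda,h_j^*(\zeta)\}\quad\mbox{for all }\zeta.$$
Hence $0\leq h_j\leq\Lambda$ on $B(0,R/n)$. If $\|\xi\|\leq R/(2n)$ and $\zeta\in\partial h_j(\xi)$, then
$$h_j^*(\zeta)\leq\la\xi,\zeta\ra\leq\tfrac12\max\{\Lambda,h_j^*(\zeta)\}.$$
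So $\zeta$ belongs to the transformed set $S$. The last condition in~\eqref{goodS} now yields
$$\mu_j\big(B(0,R/(2n))\setminus K_j\big)\leq j^{-1}|\bar B(0,n\Lambda/R)|,$$
which proves~\eqref{fill}. Finally, $\frac12\|A_j\xi\|^2\leq\ve_jh_j(\xi)$ implies that $A_j\to0$. $\hfill\Box$
\end{proof}

\subsection{The limit functions and their properties}

The limits of the rescalings need not be quadratic, or even differentiable. The following lemma takes the place of the diagonalization of a quadratic form.

\begin{lemma}\label{rigid}
Let $u\prec h$, let $T\subset\R$ be countable and dense, and let $G_t$, $t\in T$, be graded vector spaces. Assume the following.
\begin{enumerate}
\item[{\rm (U1)}] For each $t\in T$ and almost every $y$, the space $C^*(u_t-y,x)$ is either zero or isomorphic to $G_t$, for every $x\in\R^n$.
\item[{\rm (U2)}] For almost every $z\in\Omega$, there are $x,p$ with $z\pm p\in\partial(h\pm u)(x)$ and with this property: if $t\in T$, $G_t^q\neq0$, $F=u_t-(p+tz)$, and $U\ni x$ is bounded and open, then $H^q(U,U\cap\{F<a\})\neq0$ for all $a<F(x)$ close enough to $F(x)$.
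\end{enumerate}
Then, for all but at most $n$ values $t\in T$, one has $G_t\cong\K[k]$ for some $k\in\{0,\dots,n\}$.
\end{lemma}
\begin{proof}
We argue by induction on $n$. For $n=0$, (U1) gives $G_t\cong\K[0]$. Let $n\geq1$. Since $h$ is not affine and $u\prec h$, the number
$$\tau=\min\{t\in\R\mid u_t\mbox{ is convex}\}$$
exists and lies in $[-1,1]$.

\smallskip
{\sc Claim 1.} \textit{If $G_t^0\neq0$, then $u_t$ is convex and $p+tz\in\partial u_t(x)$ for the triples in {\rm (U2)}.}

Taking balls for $U$ in (U2), we see that $x$ is a global minimizer of $F$. Thus $\ell_z=u_t(x)+\la p+tz,\cdot-x\ra$ is an affine minorant of $u_t$. By~\eqref{control}, $u_t-\ell_z\leq(1+|t|)\Delta(\cdot,z)$. So $u_t=\sup_z\ell_z$ by~\eqref{dense}, and the claim follows.

\smallskip
If $t\in T$ and $t>\tau$, then $u_t-y=u_\tau+(t-\tau)h-y$ attains its minimum for all $y$ in a nonempty open set. By (U1), $G_t\cong\K[0]$. Letting $t\downarrow\tau$ in Claim~1, we obtain
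\begin{equation}\label{attau}
p+\tau z\in\partial u_\tau(x).
\end{equation}

{\sc Claim 2.} \textit{The range of $\partial u_\tau$ lies in a hyperplane.}

Otherwise this nearly convex set has an interior point $y_0$, and $u_\tau-y_0$ is coercive. Then $u_t-y$ has a local minimizer for all $(t,y)$ near $(\tau,y_0)$. By (U1), $G_t^0\neq0$ for some $t\in T$ with $t<\tau$. This contradicts Claim~1 and the definition of $\tau$.

\smallskip
After a rotation and the subtraction of a linear function from $u$, we may write $x=(s,x')\in\R\times\R^{n-1}$ and $u_\tau(x)=\omega(x')$, with $\omega$ convex. By Fubini's theorem, there is $\zeta\in\R$ with the following properties:
\begin{itemize}
\item the slice $\tilde\Omega=\{z'\mid(\zeta,z')\in\Omega\}$ is nonempty;
\item for almost every $z'\in\tilde\Omega$, the conclusion of (U2) holds at $(\zeta,z')$, and $h^*$ is differentiable there;
\item for each $t\in T$ with $t<\tau$, the conclusion of (U1) holds at $y=((t-\tau)\zeta,y')$ for almost every $y'$.
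\end{itemize}
Since $\tilde\Omega\neq\emptyset$, we have $h(s,x')-\zeta s\to\infty$ as $|s|\to\infty$, locally uniformly in $x'$. Put
\begin{equation}\label{reduced}
\tilde h(x')=\min_s\{h(s,x')-\zeta s\},\qquad\tilde u=\omega-\tau\tilde h.
\end{equation}
Then $\tilde h^*=h^*(\zeta,\cdot)$ and ${\rm int}(\dom\tilde h^*)=\tilde\Omega$. Also $\tilde u\prec\tilde h$, because
\begin{equation}\label{reduced2}
\tilde h+\tilde u=\omega+(1-\tau)\tilde h,\qquad
\tilde h-\tilde u=\min_s\{(h-u)(s,\cdot)-(1+\tau)\zeta s\}.
\end{equation}
For $t\in T\setminus\{\tau\}$, put $\tilde G_t=\K[0]$ if $t>\tau$, and $\tilde G_t^q=G_t^{q+1}$ if $t<\tau$. It suffices to verify (U1) and (U2) for these data and to apply the induction hypothesis.

For $t<\tau$ and $y=((t-\tau)\zeta,y')$, we have
\begin{equation}\label{maxs}
\max_s\,(u_t-y)(s,x')=(\tilde u_t-y')(x').
\end{equation}
The function being maximized satisfies the assumptions on $F$ in Lemma~\ref{susp}, and its maximizers are the minimizers in~\eqref{reduced}.

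\textit{Verification of {\rm (U1)}.} For $t>\tau$, the function $\tilde u_t$ is convex, so (U1) holds. Let $t<\tau$, and let $E$ be the $\sigma$-compact set of points $x'$ at which the minimizer in~\eqref{reduced} is not unique. If $z'\in\partial\tilde h(E)$, then $\partial h^*(\zeta,z')$ has more than one element. As the boundary of $\tilde\Omega$ is null, the choice of $\zeta$ gives $|\partial\tilde h(E)|=0$. By Lemma~\ref{ac}, for almost every $y'$ the function $\tilde u_t-y'$ has no critical point in $E$. So its critical groups vanish on $E$. Outside $E$, they are given by~\eqref{maxs} and the last assertion of Lemma~\ref{susp}. This proves (U1).

\textit{Verification of {\rm (U2)}.} Take a triple from (U2) with $z=(\zeta,z')$ and $x=(s,x')$. Then $s$ is a minimizer in~\eqref{reduced} and $z'\in\partial\tilde h(x')$. By~\eqref{attau}, $p=(-\tau\zeta,p')$ with $p'+\tau z'\in\partial\omega(x')$. Now~\eqref{reduced2} gives $z'\pm p'\in\partial(\tilde h\pm\tilde u)(x')$. For $t>\tau$, the point $x'$ minimizes $\tilde u_t-(p'+tz')$, which gives the required property. For $t<\tau$, the property follows from~\eqref{maxs} and~\eqref{suspeq}, applied with a sufficiently long interval $I$. $\hfill\Box$
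\end{proof}

\begin{proposition}\label{tangent}
Let $u\prec h$, let $h-\frac12\|\cdot\|^2$ be convex, and let $h$ be differentiable at every point of a compact set $E$ with $|\nabla u(E)|>0$. There are points $x_j\in E$ converging to some $x_*$, invertible matrices $A_j\to0$, and positive numbers $\ve_j\to0$ such that:
\begin{enumerate}
\item[{\rm (a)}] $h_j$ and $u_j$ converge locally uniformly to finite functions $\hat h$ and $\hat u$;
\item[{\rm (b)}] $0$ is an isolated critical point of $\hat u=(\hat u+\hat h)-\hat h$, and $C^*(\hat u,0)\cong\K[k]$ for some $k\in\{0,\dots,n\}$;
\item[{\rm (c)}] for every $\xi\in\R^n$, there are $x_j'\in E$ with $x_j'\to x_*$ and $\Delta(x_j+A_j\xi,\nabla h(x'_j))=o(\ve_j)$.
\end{enumerate}
\end{proposition}
\begin{proof}
The case $n=0$ is trivial, so let $n\geq1$.

\smallskip
\textit{Step 1: Choice of a subset.} For each rational $t$, choose a Borel null set $Y_t$ carrying the singular part of the image of $\mu|_E$ under $\nabla u_t$. By Lemma~\ref{ac}, we can enlarge $Y_t$ so that all critical points of $u_t-y$ are isolated when $y\notin Y_t$. Put $E_t=\{x\in E\mid\nabla u_t(x)\in Y_t\}$. Lemma~\ref{ac} gives $\mu(E\setminus E_0)>0$. By Lemma~\ref{poly} and inner regularity, $\mu$-almost every point lies in at most $n$ of the sets $E_t$. Hence there is a set $T\ni0$, containing all but finitely many rationals, such that $\mu(E\setminus\bigcup_{t\in T}E_t)>0$.

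For each $t\in T$, discard a set of small measure on which the density of the image measure at $\nabla u_t(x)$ is large, or on which the distance from $x$ to the other critical points of $u_t-\nabla u_t(x)$ is small. We obtain a compact set $K\subset E$ with $\mu(K)>0$ and numbers $\delta_t,L_t>0$ such that, for $t\in T$,
\begin{align}
&\mbox{each $x\in K$ is the only critical point of $u_t-\nabla u_t(x)$ in $B(x,\delta_t)$},\label{iso}\\
&\mu\{x\in K\mid\nabla u_t(x)\in Y\}\leq L_t|Y|\quad\mbox{for all Borel sets }Y.\label{bdd}
\end{align}

\textit{Step 2: Passage to the limit.} Apply Lemma~\ref{blow} to $K$. Passing to a subsequence, we may assume that $x_j\to x_*\in K$ and that (a) holds. Then $\hat u\prec\hat h$ and $\hat h\geq\|\cdot\|-1$. In particular, $\hat\Omega={\rm int}(\dom\hat h^*)$ is nonempty. Write $u_{j,t}=u_j+th_j$, and put
$$G_t=C^*(u_t-\nabla u_t(x_*),x_*),\qquad t\in T.$$
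Let $\xi_j\in K_j$ converge to $\xi$, possibly along a subsequence. The corresponding points of $K$ tend to $x_*$. Applying Lemma~\ref{stab}(b) before rescaling, and using~\eqref{iso} and $A_j\to0$, we obtain the following.

\smallskip
$(*)$ \textit{Given $t\in T$ and a bounded open set $U\ni\xi$, for all large $j$ the point $\xi_j$ is the only critical point of $u_{j,t}-\nabla u_{j,t}(\xi_j)$ in $U$. Its critical groups are isomorphic to $G_t$ and extend to $U$.}

\smallskip
\textit{Step 3: The pair $\hat u\prec\hat h$ satisfies {\rm (U1)}.} Fix $t\in T$. By~\eqref{fill} and Lemma~\ref{ac}, almost every $y$ has two properties. First, all critical points of $\hat u_t-y$ are isolated. Second, for each $R\in\N$ there are infinitely many $j$ such that all critical points of $u_{j,t}-y$ in $B(0,R)$ belong to $K_j$.

Take such a $y$ and suppose that $C^*(\hat u_t-y,\xi)\neq0$. Then $\xi$ is a critical point. By Lemma~\ref{stab}(a), along a subsequence there are $\xi_j\in K_j$ with $\xi_j\to\xi$ and $\nabla u_{j,t}(\xi_j)=y$. Now $(*)$ and Lemma~\ref{stab}(b) give $C^*(\hat u_t-y,\xi)\cong G_t$.

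\smallskip
\textit{Step 4: The pair satisfies {\rm (U2)}.} Let $\lambda_j$ be the image of $\mu_j|_{K_j}$ under the map $\xi\mapsto(\xi,\nabla h_j(\xi),\nabla u_j(\xi))$. Over each bounded set of points $\xi$, these measures have uniformly bounded masses and supports. So we may assume that they converge vaguely to a measure $\lambda$ in the variables $(\xi,z,p)$.

The estimate~\eqref{bdd} is invariant under rescaling, since all gradients are transformed by the same linear map, up to translations. Passing to the limit for open sets $Y$ gives
\begin{equation}\label{lam1}
\lambda\{p+tz\in Y\}\leq L_t|Y|,\qquad t\in T.
\end{equation}
If $S\subset\hat\Omega$ is compact, the functions $\hat h-z$, $z\in S$, are uniformly coercive. So there is $R$ such that $S\subset\partial h_j(B(0,R))$ for large $j$. By~\eqref{fill},
\begin{equation}\label{lam2}
\lambda\{z\in S\}\geq|S|.
\end{equation}
It follows from~\eqref{lam1}, \eqref{lam2} and Lemma~\ref{ac} that, for almost every $z\in\hat\Omega$, there is a triple $(\xi,z,p)\in{\rm supp}\,\lambda$ such that $\hat u_t-(p+tz)$ has only isolated critical points for every $t\in T$. Call such triples \textit{typical}. For each of them there are $\xi_j\in K_j$ with
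\begin{equation}\label{approx}
(\xi_j,\nabla h_j(\xi_j),\nabla u_j(\xi_j))\to(\xi,z,p).
\end{equation}
Hence $z\pm p\in\partial(\hat h\pm\hat u)(\xi)$, and $\xi$ is a critical point of $\hat u_t-(p+tz)$. Property $(*)$ and Lemma~\ref{stab}(b),(c) give (U2).

\smallskip
\textit{Step 5: Conclusion.} By Lemma~\ref{rigid}, there are $t_l\to0$ in $T$ such that $G_{t_l}\cong\K[k_l]$ with $0\leq k_l\leq n$. Fix a typical triple and a sequence as in~\eqref{approx}. Choose $j_l\to\infty$ so that $(*)$ holds for $j=j_l$, $t=t_l$ and $U=B(\xi,1)$. Then
$$u_{j_l,t_l}-\nabla u_{j_l,t_l}(\xi_{j_l})\to\hat u-p.$$
Since $0\in T$, the point $\xi$ is an isolated critical point of the limit. By Lemma~\ref{stab}(b), $C^*(\hat u-p,\xi)\cong\K[k]$ for some $k\in\{0,\dots,n\}$. Replace $x_j$ by $x_j+A_j\xi_j$, keeping $A_j$ and $\ve_j$. This changes the limits only by a translation and by affine functions, and gives (a) and (b).

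To prove (c), fix a point $\xi'$ and $\eta>0$. By~\eqref{dense}, some typical triple defines a supporting affine function of $\hat h$ whose value at $\xi'$ exceeds $\hat h(\xi')-\eta$. By~\eqref{approx}, this affine function is the limit of the tangent functions of $h_j$ at a bounded sequence of points of $K_j$. So there are $x_j'\in K$ with $x_j'\to x_*$ and $\Delta(x_j+A_j\xi',\nabla h(x_j'))\leq\eta\ve_j$ for large $j$. A diagonal choice as $\eta\downarrow0$ completes the proof. $\hfill\Box$
\end{proof}

\section{Generic Structure of the Critical Points}\label{sect4}

\subsection{The Morse theorem}

\begin{theorem}\label{main} {\rm \textbf{(Morse theorem for differences of convex functions)}}
Let $f\colon\R^n\to\R\cup\{+\infty\}$ be proper, lower semicontinuous and convex, and let $g\colon\R^n\to\R$ be convex. For almost every $v\in\R^n$, the following assertions hold.
\begin{enumerate}
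\item[{\rm (a)}] Every bounded set contains only finitely many critical points of $F_v$.
\item[{\rm (b)}] For each critical point $x$, there is an integer $k$ with
$$0\leq k\leq n-\dim(\partial f(x)+\partial g(x))$$
such that, for all $q$,
\begin{equation}\label{formula}
C^q(F_v,x)\cong H^{q-k}\big(v+\partial g(x),\,(v+\partial g(x))\setminus\partial f(x)\big).
\end{equation}
\item[{\rm (c)}] If $g$ is differentiable at the critical point $x$, then $C^*(F_v,x)\cong\K[k]$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assertion (c) follows from (b), since the pair in~\eqref{formula} then consists of a point and the empty set.

\smallskip
\textit{Step 1: Reductions.} In the situation of Lemma~\ref{penalty}, replacing $f$ by $f^L$ changes neither side of~\eqref{formula}, nor the affine hull of $\partial f(x)$. For a given $v$, one value $L\in\N$ serves for all $x$ in a bounded set. So it suffices to treat finite $f$, and then (a) follows from Lemma~\ref{ac}. By Lemma~\ref{homog}, formula~\eqref{formula} is equivalent to
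\begin{equation}\label{formula2}
C^q(F_v,x)\cong H^{q-k}\big(\R^n,\{F_v'(x;\cdot)<0\}\big),
\end{equation}
where $F_v'(x;\cdot)$ is the directional derivative.

Let $N(x)$ be the linear space parallel to the affine hull of $\partial f(x)+\partial g(x)$. Add $f+g+\|\cdot\|^2$ to both $f$ and $g$. This preserves $F_v$, $N(x)$ and~\eqref{formula2}, and can only enlarge the set of critical points. So we may assume that $f$ and $g$ are strongly convex and that the affine hulls of $\partial f(x)$ and $\partial g(x)$ are both parallel to $N(x)$.

\smallskip
\textit{Step 2: Tangential and normal variables.} Split the coordinates into two groups, writing $x=(s,r)$ and $v=(v',v'')$ in $\R^m\times\R^d$. Let $\pi$ be the projection onto $\R^d$, $P(x)=\pi(\partial f(x))$, and $Q(x)=\pi(\partial g(x))$. Fix two nondegenerate simplices in $\R^d$ with rational vertices $c_0,\dots,c_d$ and $e_0,\dots,e_d$. Denote their barycenters by $c_{d+1}$ and $e_{d+1}$.

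Let $\Sigma$ be the Borel set of points $x$ such that $\pi\colon N(x)\to\R^d$ is bijective and the two simplices lie in $P(x)$ and $Q(x)$, respectively. Countably many such sets cover $\R^n$, so we consider only critical points in one set $\Sigma$. The cases $m=0$ and $d=0$ are included.

For $c,e\in\R^d$, define finite convex functions on $\R^m$ by
$$\Phi_c(s)=\min_r\{f(s,r)-\la c,r\ra\},\qquad\Psi_e(s)=\min_r\{g(s,r)-\la e,r\ra\}.$$
Define $\Phi,\Psi\colon\R^m\to\R$ and $w\colon\R^m\to\R^d$ by the linear equations
$$\Phi-\la c_i,w\ra=\Phi_{c_i}\quad(i=0,\dots,d),\qquad\Psi-\la e_0,w\ra=\Psi_{e_0}.$$
Let $x=(s,r)\in\Sigma$ and $c\in P(x)$. Then $\Phi_c(s)=f(x)-\la c,r\ra$, and $\partial\Phi_c(s)=\{p\mid(p,c)\in\partial f(x)\}$ is a singleton. It depends affinely on $c$, with linear part determined by $N(x)$. The same holds for $\Psi_e$, with the same linear part. It follows that $w(s)=r$ and that
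\begin{equation}\label{contact}
\begin{array}{c}
\Phi_c-\Phi+\la c,w\ra\ \mbox{ and }\ \Psi_e-\Psi+\la e,w\ra\ \mbox{ vanish at $s$}\\
\mbox{together with their gradients, for all $c\in P(x)$ and $e\in Q(x)$.}
\end{array}
\end{equation}
Thus $\Sigma$ is the graph of $w$ over a Borel set $\Sigma'\subset\R^m$. The function
$$h^0=\tfrac12\|\cdot\|^2+\sum_{i=0}^{d+1}(\Phi_{c_i}+\Psi_{e_i})$$
is differentiable at every point of $\Sigma'$. Let $\mu^0$ be its Monge--Amp\`ere measure. A linear combination of the functions $\Phi_{c_i},\Psi_{e_i}$ whose coefficients are at most $L$ in absolute value is $\prec Lh^0$.

If $x=(s,r)\in\Sigma$ is critical for $F_v$, then~\eqref{contact} gives
\begin{equation}\label{vprime}
v'=\nabla u(s),\qquad\mbox{where }\ u=\Phi-\Psi-\la v'',w\ra.
\end{equation}
Moreover, $F_v'(x;\cdot)$ is invariant under translations by $N(x)^\perp$, a complement of $\{0\}\times\R^d$. Its restriction to $\{0\}\times\R^d$ is
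$$\nu_x=\sigma_{P(x)}-\sigma_{Q(x)}-v''.$$
So we have to prove that
\begin{equation}\label{goal}
C^q(F_v,x)\cong C^{q-k}(\nu_x,0)\quad\mbox{for some $k\in\{0,\dots,m\}$ and all $q$.}
\end{equation}

\textit{Step 3: The exceptional set.} Consider the pairs $(x,v)$ for which $x\in\Sigma$ is an isolated critical point of $F_v$. Call such a pair \textit{bad} if $\nu_x$ has a nonzero critical point or~\eqref{goal} fails.

The bad pairs form a Borel set. Indeed, by Lemma~\ref{stab}(b), the isomorphism type of $C^*(F_v,x)$ is locally constant on the Borel set where $x$ is the only critical point in $B(x,1/l)$, for each $l\in\N$. By the same lemma, the type of $C^*(\nu_x,0)$ is locally constant in $(P(x),Q(x),v'')$ where $0$ is the only critical point of $\nu_x$. Finally, $P$ and $Q$ are Borel maps for the Hausdorff metric. Hence the vectors $v$ occurring in bad pairs form an analytic, and so measurable, set. We must show that this set is null.

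For a fixed $x$, the critical points of $\nu_x$ form a cone. By Lemma~\ref{ac}, none of them is nonzero, for almost every $v''$. By Fubini's theorem, for almost every $v''$ this holds at $x=(s,w(s))$ for $\mu^0$-almost every $s\in\Sigma'$. Fix such a $v''$. It suffices to show that the corresponding set of vectors $v'$ is null. Suppose that it is not.

By Lemma~\ref{ac}, $\nabla u$ maps $\mu^0$-null subsets of $\Sigma'$ to null sets. So~\eqref{vprime} and Lusin's theorem provide $\delta>0$ and a compact set $E\subset\Sigma'$ with $|\nabla u(E)|>0$ such that, for $s\in E$, $x=(s,w(s))$ and $v=(\nabla u(s),v'')$:
\begin{itemize}
\item $x$ is the only critical point of $F_v$ in $B(x,\delta)$;
\item $0$ is the only critical point of $\nu_x$, but~\eqref{goal} fails;
\item $P(x)$ and $Q(x)$ depend continuously on $s\in E$.
\end{itemize}
Put $h=Lh^0$. Choose $L\geq1$ so large that the following functions are all $\prec h$: the functions $u,\Phi,\Psi$ and the components of $w$; the functions in~\eqref{contact} with $c=c_i$ and $e=e_i$; and the functions $\Phi-\la c,w\ra$ and $\Psi-\la e,w\ra$ for all $c\in P(x)$ and $e\in Q(x)$ with $s\in E$.

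\smallskip
\textit{Step 4: The limits of $f$ and $g$.} Apply Proposition~\ref{tangent} in $\R^m$. It gives $s_j\to s_*$ in $E$, matrices $A_j$, numbers $\ve_j$, and an index $k\leq m$. We may assume that the rescalings $\Phi_j,\Psi_j,w_j$ of $\Phi,\Psi,w$ converge to $\hat\Phi,\hat\Psi,\hat w$. Put $x_j=(s_j,w(s_j))$, $x_*=(s_*,w(s_*))$, $v_j=(\nabla u(s_j),v'')$, $P=P(x_*)$, and $Q=Q(x_*)$. Define invertible affine maps and convex functions by
\begin{align*}
T_j(\xi,r)&=x_j+\big(A_j\xi,\ \nabla w(s_j)A_j\xi+\ve_jr\big),\\
f_{[j]}(\xi,r)&=\ve_j^{-1}\big(f(T_j(\xi,r))-\Phi(s_j)-\la\nabla\Phi(s_j),A_j\xi\ra\big),
\end{align*}
where $\nabla w$ is the Jacobian matrix. Define $g_{[j]}$ in the same way, using $\Psi$. We claim that these functions converge pointwise to
\begin{equation}\label{limits}
\hat f(\xi,r)=\hat\Phi(\xi)+\sigma_P(r-\hat w(\xi)),\qquad\hat g(\xi,r)=\hat\Psi(\xi)+\sigma_Q(r-\hat w(\xi)).
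\end{equation}

Fix $(\xi,r)$ and put
$$R_j(c)=\ve_j^{-1}\big(\Phi_c-\Phi+\la c,w\ra\big)(s_j+A_j\xi).$$
This is a concave function of $c$. Biconjugation in the variable $r$ gives
\begin{equation}\label{biconj}
f_{[j]}(\xi,r)=\Phi_j(\xi)+\max_{c\in\R^d}\big\{\la c,r-w_j(\xi)\ra+R_j(c)\big\}.
\end{equation}
The maximizers belong to $\pi(\partial f(T_j(\xi,r)))$. Since $T_j(\xi,r)\to x_*$, they are bounded and their cluster points lie in $P$.

Let $s_j'\in E$ be given by Proposition~\ref{tangent}(c), and put $\eta_j=\ve_j^{-1}\Delta(s_j+A_j\xi,\nabla h(s_j'))$, so that $\eta_j\to0$. By~\eqref{contact} and~\eqref{control}, $|R_j(c_i)|\leq\eta_j$ for $i=0,\dots,d+1$. For $c$ in a bounded set, we can write $c_{d+1}=\theta c+(1-\theta)c'$ with a fixed $\theta\in(0,1)$ and with $c'$ in the simplex. Concavity gives $R_j(c)\leq2\eta_j/\theta$. Hence $\limsup_jf_{[j]}(\xi,r)\leq\hat f(\xi,r)$.

Now let $c\in{\rm int}\,P$. By continuity, $c\in P(s_j',w(s_j'))$ for large $j$. The convex function $\Phi_c$ lies above its tangent function at $s_j'$. By~\eqref{contact}, this is also the tangent function of $\Phi-\la c,w\ra$. So~\eqref{control} gives $R_j(c)\geq-\eta_j$. Taking the supremum over such $c$ in~\eqref{biconj}, we get $\liminf_jf_{[j]}(\xi,r)\geq\hat f(\xi,r)$. The same argument applies to $g$, and~\eqref{limits} is proved.

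\smallskip
\textit{Step 5: The contradiction.} By the definition of $v_j$ and by~\eqref{limits},
$$\frac{F_{v_j}\circ T_j-F_{v_j}(x_j)}{\ve_j}=f_{[j]}-g_{[j]}-(0,v'')\ \to\ \hat F:=\hat f-\hat g-(0,v''),$$
and
\begin{equation}\label{split}
\hat F(\xi,r)=\hat u(\xi)+\nu_{x_*}(r-\hat w(\xi)).
\end{equation}
On any bounded set, the functions on the left have no critical point other than $0$ when $j$ is large. The origin is critical for each of them, and hence for $\hat F$.

Let us check that it is isolated. At a critical point $(\xi,r)$ of $\hat F$, there are $(p,c)\in\partial\hat f(\xi,r)$ and $(p,e)\in\partial\hat g(\xi,r)$ with $c-e=v''$. Varying only $r$, we see that $e\in Q$ and that $r-\hat w(\xi)$ is critical for $\nu_{x_*}$. So $r=\hat w(\xi)$. The subgradient inequalities along the graph of $\hat w$ show that $\hat\Phi-\la c,\hat w\ra$ and $\hat\Psi-\la e,\hat w\ra$ both have a supporting affine function of slope $p$ at $\xi$. Add to both of them the convex function $\hat h-\hat\Psi+\la e,\hat w\ra$. We find that $\hat u+\hat h$ and $\hat h$ have a common subgradient at $\xi$. By Proposition~\ref{tangent}(b), $\xi=0$ if $\xi$ is small, and then $r=\hat w(0)=0$.

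Apply Lemma~\ref{stab}(b). Then use~\eqref{split}, the homeomorphism $(\xi,r)\mapsto(\xi,r-\hat w(\xi))$, and Lemma~\ref{kunneth}. Finally, apply Lemma~\ref{stab}(b) to $\nu_{x_j}\to\nu_{x_*}$. For large $j$ and all $q$, we obtain
$$C^q(F_{v_j},x_j)\cong C^q(\hat F,0)\cong C^{q-k}(\nu_{x_*},0)\cong C^{q-k}(\nu_{x_j},0).$$
So~\eqref{goal} holds at $s_j\in E$, contrary to the choice of $E$. $\hfill\Box$
\end{proof}

When the groups in~\eqref{formula} do not all vanish, $k$ is uniquely determined. We call it the \textit{index} of $x$.

\begin{example}{\rm In Example~\ref{ex2}, the dimension bound forces $k=0$ at the origin. For small $v$, the set $(v+Q)\setminus(-Q)$ consists of three corners of a triangle. So the right-hand side of~\eqref{formula} is $\K^2$ in degree one, in agreement with the direct computation. Thus the differentiability of $g$ cannot be omitted in assertion~(c).}
\end{example}

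\subsection{Local solutions of the nearly convex problem}

We return to~\eqref{P}. Local solutions are required to have a finite objective value. The uniqueness statement in (a) below is a standard consequence of convex conjugation and is included for completeness.

\begin{theorem}\label{local}
Assume~\eqref{reg} and put $f=\bar\varphi+\delta_{\bar D}$. For almost every $v$, the following assertions hold.
\begin{enumerate}
\item[{\rm (a)}] Problem~\eqref{P} has at most one global solution, and finitely many local solutions in each bounded set. Its local solutions are exactly the critical points $x\in D$ of $F_v$ that have index $0$ and satisfy
$$\varphi(x)=\bar\varphi(x),\qquad v+\partial g(x)\subset\partial f(x).$$
\item[{\rm (b)}] Suppose that $D$ is bounded and $g$ is differentiable. Let $m_k$ be the number of critical points of $F_v$ of index $k$. Then
$$m_k-m_{k-1}+\dots+(-1)^km_0\geq(-1)^k\qquad(k=0,\dots,n),$$
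with equality for $k=n$. In particular, the number of critical points is odd, and~\eqref{P} has at most $m_1$ local non-global solutions.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The function $F_v$ is the lower semicontinuous hull of $\varphi+\delta_D-g-v$. So $x$ is a local (resp., global) solution of~\eqref{P} if and only if the two functions agree at $x$ and $x$ is a local (resp., global) minimizer of $F_v$. A local minimizer satisfies $v+\partial g(x)\subset\partial f(x)$, so it is critical.

By Lemma~\ref{penalty} and the inequality $F_v^L\leq F_v$, a critical point is a local minimizer if and only if $C^0(F_v,x)\neq0$. By~\eqref{formula}, this means that $k=0$ and $v+\partial g(x)\subset\partial f(x)$. Finiteness follows from Theorem~\ref{main}(a). Finally, global minimizers of $F_v$ are subgradients of the convex function $F_0^*$ at $v$, and there is at most one such subgradient for almost every $v$.

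(b) Replace $g$ by a Lipschitz convex function that agrees with it near $\bar D$. For large $L$, Lemma~\ref{penalty} shows that the coercive finite DC function $F=F_v^L$ has the same critical points and critical groups as $F_v$. These points lie in $\bar D$, so there are finitely many of them.

Use a descent field of $F$ on $\R^n$. Suppose that $[a,b]$ contains exactly one critical value $c$, and that $a<c<b$. By Lemma~\ref{block} and Theorem~\ref{main}(c), the dimension of $H^k(\{F<b\},\{F<a\})$ is the number of critical points of index $k$ with value $c$. For large $b$, every orbit enters $\{F<b\}$, so this set has the cohomology of a point. The exact sequences of the sublevel sets give the stated relations, as in~\cite[Section~5]{milnor}.

The equality for $k=n$ shows that $\sum_km_k$ is odd, and the relation for $k=1$ gives $m_0-1\leq m_1$. One of the $m_0$ points of index $0$ is a global minimizer of $F_v$. By the proof of (a), it cannot be a local non-global solution of~\eqref{P}. $\hfill\Box$
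\end{proof}

\section{Concluding Remarks}\label{sect5}

For almost every linear perturbation, the critical groups of a DC program split into an index and a factor determined by the two subdifferentials. This is the splitting known in stratified Morse theory, obtained here from convexity alone. Through the associated problem of~\cite{ty}, it describes the local solutions of programs with nearly convex data and relates their number to the saddle points.

Theorem~\ref{main} concerns cohomology. We have not proved that, for differentiable $f$ and $g$, the function $F_v$ becomes a quadratic form after a local homeomorphism. Nor do we describe the exceptional vectors $v$. For those, the examples in~\cite{ty} show that the solution set can fail to be nearly convex even when $g=0$.

\end{document}
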